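# A short convergence proof for the kernel learning FBSDE filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel learning FBSDE filter approximates a filtering density by alternating backward Monte Carlo prediction, Bayesian update and a fit by Gaussian kernels. Lyu and Bao state that, given sufficient training and a contraction condition on the likelihood, it converges at rates $L^{-2/(4+d)}$, $M^{-1/2}$ and $\Delta$ in the number of kernels, the number of samples and the time step.

We give a short, self-contained proof that uses no contraction. We also show that the contraction condition fails on fine grids, so it has to be removed before the theorem can be applied.

## 1. Introduction

Nonlinear filtering asks for the conditional law of a hidden state given noisy observations. Linear Gaussian models have an explicit solution (Kalman and Bucy [1]). For other models one can simulate weighted particles (Gordon, Salmond and Smith [2]) or compute an unnormalized conditional density (Kallianpur and Striebel [3]; Zakai [4]). The kernel learning FBSDE filter (Archibald and Bao [5]) computes density values along backward sample paths and fits a sum of Gaussians to them.

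The only convergence analysis of this filter known to us is that of Lyu and Bao [6]. Their main theorem gives convergence at any time $T$ as $M\to\infty$, then $L\to\infty$, then $\Delta\to0$. The root mean square rates are $M^{-1/2}$, $L^{-2/(4+d)}$, and $\sqrt\Delta$ or $\Delta$. All errors enter one recurrence, which is made contractive by the hypothesis

$$\sup_{t,x}\frac{E^x_{t^+}[p(O_t|S_t)]}{E[p(O_t|S_t)]}<\frac1{2\sqrt{1+T^2G^2}}.\tag{1.1}$$

The numerator averages the likelihood over a backward step from $x$, the denominator averages it over the prior, and $G$ bounds the divergence of the drift.

The order of the limits makes contraction unnecessary. The sampling errors are removed on a fixed grid, so they pass through only finitely many steps. What remains is a normalized product of linear operators. This product is one expectation over a backward Euler path, and we compare it with the exact path over all of $[0,T]$ at once. No result of [6] is used.

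We analyze the same form of the algorithm as Section 4 of [6]. In particular, sufficient training is a hypothesis in both papers, and we do not prove that gradient descent achieves it. Where [6] treats the densities as Gaussian, we state regularity assumptions on the initial density and the observation function.

The ingredients have precedents. Induction on a fixed grid is standard for particle filters (Crisan and Doucet [7]) and their kernel estimates (Le Gland and Oudjane [8]; Crisan and Míguez [9]; Coufal [10]). Averaging over characteristics is used for SPDEs by Milstein and Tretyakov [11]. The first-order rate for the filter applied to test functions is due to Picard [12]. Subsection 4.4 is a finite-dimensional version, for densities, of the expansion and duality arguments of Picard, Tanaka [13], and Crisan and Ortiz-Latorre [14].

Section 2 gives the two path formulas and Section 3 describes the algorithm. Section 4 proves convergence, and Section 5 concludes.

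## 2. FBSDE Filter

Fix $T>0$ and consider

$$dS_t=g(S_t)\,dt+\sigma_t\,dW_t,\qquad dO_t=h(S_t)\,dt+dV_t,\qquad O_0=0.$$

Here $S_0\in\mathbb R^d$ has density $p_0$, and $S_0$ and the standard Brownian motions $W,V$ are independent. Let $p_T$ be the conditional density of $S_T$ given the data $O=(O_t)_{t\le T}$. Put $c=\operatorname{div}g$, $G=\sup|c|$ and $\langle x\rangle=1+|x|$.

**Assumption 2.1.**

(i) $\sigma$ is $C^1$, and $g$ has bounded continuous derivatives of orders 1, 2, 3.

(ii) $h$ has bounded continuous derivatives of orders 1, 2.

(iii) $p_0$ is $C^2$, and $p_0+|\nabla p_0|+|\nabla^2p_0|\le C\langle x\rangle^{-q}$ for some $q>d+4$.

Part (i) is assumed in [6, §4.4]. Both $g$ and $h$ may be unbounded, and $\sigma$ may be degenerate.

Let $\mathbb Q$ be Wiener measure on the data. For $a\in L^2[0,T]$, with norm $\|a\|$, set

$$Z(a)=\exp\Big(\int_0^Ta\cdot dO-\tfrac12\|a\|^2\Big),\qquad B^a_t=O_t-\int_0^ta_s\,ds.$$

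By the Cameron–Martin theorem, $B^a$ is a Brownian motion under $\mathbb Q^a=Z(a)\mathbb Q$. The state component of the FBSDE is the backward path

$$X_t=x-\int_t^Tg(X_s)\,ds+\int_t^T\sigma_s\,dW_s.$$

We write $E_W$ for the average over $W$ with the data held fixed.

**Lemma 2.2.** *The data have law $(\int u)\,\mathbb Q$, and $p_T=u/\int u$, where*

$$u(x)=E_W[F\,Z(a)],\qquad a_t=h(X_t),\qquad F=p_0(X_0)\,e^{-\int_0^Tc(X_t)dt}.\tag{2.1}$$

**Proof.** Given $S$, the data have law $Z(h(S))\mathbb Q$. For fixed $W$, the state equation is an ODE for $S_t-\int_0^t\sigma\,dW$. By Liouville's formula, $S_0\mapsto S_T$ is a diffeomorphism with Jacobian $\exp\int_0^Tc(S_t)dt$. Substitute $x=S_T$ in the integral over $S_0$. After replacing $W$ by $-W$, the trajectory ending at $x$ is $X$. Hence $(S_T,O)$ has density $u$ with respect to $dx\otimes\mathbb Q$. ∎

Let $\Delta=T/n$, $t_k=k\Delta$ and $I_k=(t_{k-1},t_k]$. We always take $\Delta\max(1,G,\operatorname{Lip}g)\le\frac12$. Then $w=1-\Delta c$ lies in $[\frac12,\frac32]$, and $\Phi(x)=x-\Delta g(x)$ is a diffeomorphism with $\det\Phi'\ge2^{-d}$. Up to a factor independent of $x$, the Gaussian likelihood is

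$$\ell_k(x)=\exp\big(h(x)\cdot(O_{t_k}-O_{t_{k-1}})-\tfrac\Delta2|h(x)|^2\big).$$

The left-point prediction of [6, §4.2], multiplied by the likelihood, is the linear operator

$$A_kv(x)=\ell_k(x)\,E_W\big[(wv)(\Phi(x)+\sigma_{t_k}\xi_k)\big],\qquad \xi_k=W_{t_k}-W_{t_{k-1}}.$$

Put $u_k=A_k\cdots A_1p_0$ and $\bar p_k=u_k/\int u_k$. Define the backward Euler path by $\bar X_n=x$ and $\bar X_{k-1}=\Phi(\bar X_k)+\sigma_{t_k}\xi_k$. Composing the operators gives

$$u_n(x)=E_W[\bar F\,Z(b)],\qquad b_t=h(\bar X_k)\ \text{ on }I_k,\qquad \bar F=p_0(\bar X_0)\prod_{k=0}^{n-1}w(\bar X_k).\tag{2.2}$$

## 3. FBSDE Filter Algorithm

**(1) Initialization.** Set $Y_0=p_0$ and draw $N$ particles from it. Repeat steps (2)–(5) for $k=1,\dots,n$.

**(2) Prediction.** Move the particles by an Euler step, and estimate the prior by

$$Y_k^-(x)=\frac1M\sum_{m=1}^M(wY_{k-1})\big(\Phi(x)+\sigma_{t_k}\xi^m(x)\big).$$

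The $\xi^m(x)$ are jointly measurable. For each $x$ they are independent $N(0,\Delta I)$ vectors, given the past. For example, $x$ may use the increments of its nearest particle, which gives the values of [6] at the particles.

**(3) Update.** Put $f_k=\ell_kY_k^-$. The updated density is $\tilde p_k=f_k/\int f_k$, or $p_0$ if the integral vanishes. Dividing $f_k$ by a particle average of the likelihood, as in [6], does not change $\tilde p_k$.

**(4) Kernel learning.** From the updated values, train

$$Y_k(x)=\sum_{l=1}^L\alpha^l\exp\big(-|x-y^l|^2/(\lambda^l)^2\big).$$

**(5) Resampling.** Redraw the particles using $Y_k$.

The theorem of [6] assumes sufficiently many gradient steps. At the end of its §4.1, this is taken to mean that the trained function reaches the kernel density estimate (KDE) built on an independent sample, whose parameters may also be used directly. We state this with a tolerance. Put

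$$\lambda=L^{-1/(4+d)},\qquad K(x)=(\sqrt\pi\lambda)^{-d}e^{-|x|^2/\lambda^2},\qquad \hat Y_k(x)=\frac1L\sum_{l=1}^LK(x-\hat X^l),$$

where the $\hat X^l$ are independent with density $\tilde p_k$, given everything before step (4).

**Assumption 3.1 (sufficient training).** At each step, $\alpha^l\ge0$, $\lambda/2\le\lambda^l\le2\lambda$, and for a fixed constant $C_0$,

$$\|Y_k-\hat Y_k\|_{L^1}+\|Y_k-\hat Y_k\|_{L^\infty}\le C_0\lambda^2.$$

This holds for $Y_k=\hat Y_k$. It also holds after finitely many steps of any training whose parameters converge to those of $\hat Y_k$. Nothing further is required of $N$ or of the resampling rule.

## 4. Convergence Analysis for the kernel learning FBSDE filter

In Subsections 4.1–4.3 the grid and the data are fixed, and $\|\cdot\|_r$ is the $L^r$ norm over the random numbers of the algorithm.

Since $\ell_k$ is a Gaussian function of $h$, it is bounded together with its first two derivatives. The same bounds hold for $w$. Hence $A_k$ is bounded on $L^1$ and on $L^\infty$. By induction, $\bar p_k$ is $C^2$, and its derivatives of order at most 2 are bounded and integrable. Put $z_k=\int A_k\bar p_{k-1}>0$.

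In these three subsections, $C$ is independent of $L$ and $M$, while $C_L$ may depend on $L$. Both depend on the data only through a power of

$$\Lambda=1+\max_k\big(\|\ell_k\|_{C_b^2}+1/z_k\big).$$

One norm controls both point values and total mass. Let $\mathcal T$ be the set of measurable $\phi\ge0$ with $\sup\phi\le1$ **or** $\int\phi\le1$. For a random function $v$, put

$$[v]_r=\sup_{\phi\in\mathcal T}\Big\|\int\phi v\Big\|_r.$$

Call $v$ *small* if, for every $r\ge2$, there are constants such that

$$[v]_r\le C\lambda^2+C_LM^{-1/2}.$$

If $\phi\in\mathcal T$, then $K*\phi\in\mathcal T$ and $K*\phi\le\lambda^{-d}$. We also use Rosenthal's inequality [15, Theorem 2.12]: for i.i.d. $\eta_j$ and $r\ge2$,

$$\Big\|\frac1J\sum_{j=1}^J\eta_j-E\eta_1\Big\|_r\le C_r\big(J^{-1/2}\|\eta_1\|_2+J^{1/r-1}\|\eta_1\|_r\big).\tag{4.1}$$

### 4.1 Kernel learning convergence

**Lemma 4.1.** *If $K*(\tilde p_k-\bar p_k)$ is small, so is $Y_k-\bar p_k$.*

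**Proof.** Write

$$Y_k-\bar p_k=(Y_k-\hat Y_k)+(\hat Y_k-K*\tilde p_k)+K*(\tilde p_k-\bar p_k)+(K*\bar p_k-\bar p_k).$$

The first and third terms are small by assumption. By Taylor's formula and the symmetry of $K$, the last has norm at most $C\lambda^2$ in $L^1$ and in $L^\infty$.

For the second term, take $\phi\in\mathcal T$. Then $\int\phi\hat Y_k$ is the average of the variables $(K*\phi)(\hat X^l)\in[0,\lambda^{-d}]$, whose conditional mean is $\mu=\int\phi\,(K*\tilde p_k)$. Since $L\lambda^d=\lambda^{-4}$, inequality (4.1) bounds the conditional $L^r$ error by

$$C\big(\lambda^2\mu^{1/2}+\lambda^{4-4/r}\mu^{1/r}\big)\le C\lambda^2(1+\mu).$$

Finally, $\|\mu\|_r\le C+[K*(\tilde p_k-\bar p_k)]_r$. ∎

### 4.2 Prediction convergence

**Lemma 4.2.** *If $Y_{k-1}-\bar p_{k-1}$ is small, so is $f_k-A_k\bar p_{k-1}$.*

**Proof.** The operator $A_k$ is positive and bounded on $L^1$ and $L^\infty$, so its adjoint maps $\mathcal T$ into $C\mathcal T$. Thus $A_k(Y_{k-1}-\bar p_{k-1})$ is small.

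We have $Y_{k-1}(y)\le C_L\sum_l\langle y-y^l\rangle^{-q}$, with $y^l=0$ when $k=1$. Use (4.1) and the inequality $\langle y+y'\rangle^{-q}\le\langle y\rangle^{-q}\langle y'\rangle^q$. Given the past, the $L^r$ norm of $f_k(x)-A_kY_{k-1}(x)$ is then at most

$$C_LM^{-1/2}\sum_l\langle\Phi(x)-y^l\rangle^{-q}.$$

The supremum and the integral of this bound are at most $C_LM^{-1/2}$, wherever the centers lie. By Minkowski's inequality, $f_k-A_kY_{k-1}$ is small. ∎

### 4.3 Bayesian update convergence

**Lemma 4.3.** *If $e=f_k-A_k\bar p_{k-1}$ is small, so is $K*(\tilde p_k-\bar p_k)$.*

**Proof.** Let $\psi=K*\phi$ with $\phi\in\mathcal T$. When $|\int e|\le z_k/2$, use the identity

$$\tilde p_k-\bar p_k=\frac{e-\bar p_k\int e}{z_k+\int e}.$$

Otherwise, use $|\int\psi(\tilde p_k-\bar p_k)|\le\lambda^{-d}$. With $s=1+d/2$, both cases give

$$\Big|\int\psi(\tilde p_k-\bar p_k)\Big|\le C\Big(\Big|\int\psi e\Big|+\Big|\int e\Big|+\lambda^{-d}\Big|\int e\Big|^s\Big).$$

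Hence $[K*(\tilde p_k-\bar p_k)]_r\le C[e]_r+C\lambda^{-d}[e]_{rs}^s$. The claim follows because $\lambda^{2s-d}=\lambda^2$. ∎

### 4.4 Numerical scheme convergence

In this subsection, constants are independent of $n$, $x$ and the data.

**Lemma 4.4.** *There is $\kappa\in(0,1]$ such that, for $r=1+\kappa\langle x\rangle^{-2}$,*

$$\|u_n(x)-u(x)\|_{L^r(\mathbb Q)}\le C\Delta\langle x\rangle^{2-q}.$$

*If $h$ is bounded, this holds for every fixed $r\ge1$, with $C$ depending on $r$.*

**Proof.** We compare (2.1) with (2.2). Write $\mathcal O(\Delta)$ for a function of $W$ whose $L^s$ norm is at most $C_s\langle x\rangle\Delta$ for every $s<\infty$, uniformly in the time indices.

*Step 1: the paths.* Let $W^*=1+\sup_{t\le T}|W_t|$. Integration and summation by parts bound the accumulated noise in $X$ and $\bar X$ by $CW^*$. Gronwall's inequality, in both time directions, gives

$$\frac{\langle x\rangle}{CW^*}\le\langle X_t\rangle,\ \langle\bar X_k\rangle\le CW^*\langle x\rangle.\tag{4.2}$$

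On $I_k$ we have $X_t=X_{t_k}+\sigma_{t_k}(W_{t_k}-W_t)+\mathcal O(\Delta)$. So for $\varphi\in\{g,c,h\}$,

$$\varphi(X_t)=\varphi(X_{t_k})+\varphi'(X_{t_k})\sigma_{t_k}(W_{t_k}-W_t)+\mathcal O(\Delta).\tag{4.3}$$

The integrals over $I_k$ of the middle term are martingale differences as $k$ decreases, with $L^s$ norms at most $C_s\Delta^{3/2}$. The same is true of $\int_{I_k}(\sigma_t-\sigma_{t_k})dW_t$. For martingale differences $m_k$ and $s\ge2$, Burkholder's inequality [15, Theorem 2.10] gives $\|\sum m_k\|_s^2\le C_s\sum\|m_k\|_s^2$. Thus all their partial sums are $\mathcal O(\Delta)$.

Taking $\varphi=g$, we obtain

$$X_{t_j}-\bar X_j=-\Delta\sum_{k>j}\big(g(X_{t_k})-g(\bar X_k)\big)+\mathcal O(\Delta),$$

so $X_{t_j}-\bar X_j=\mathcal O(\Delta)$ by Gronwall's inequality. Taking $\varphi=c$ then gives

$$\sum_{k<n}\log w(\bar X_k)=-\int_0^Tc(X_t)\,dt+\mathcal O(\Delta).$$

Taking $\varphi=h$ shows that $\delta=a-b$ satisfies

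$$\delta_t=\beta_t+\mathcal O(\Delta),\qquad \beta_t=H_k(W_{t_k}-W_t)\ \text{ on }I_k,\qquad H_k=h'(\bar X_k)\sigma_{t_k}.\tag{4.4}$$

Let $\partial_k$ denote differentiation in $\xi_k$. Then $\partial_k\bar X_j=0$ for $j\ge k$, and $|\partial_k\bar X_j|\le C(1+C\Delta)^n\le C$ for $j<k$. Also,

$$|p_0(y)-p_0(y')|\le C|y-y'|\big(\langle y\rangle^{-q}+\langle y'\rangle^{-q}\big),$$

as one sees by treating $|y-y'|\le1$ and $|y-y'|>1$ separately. With $R=(W^*/\langle x\rangle)^q$, these facts and (4.2) yield

$$|F-\bar F|\le R\,|\mathcal O(\Delta)|,\qquad \bar F+|\partial_k\bar F|\le CR.\tag{4.5}$$

*Step 2: the likelihood.* Let $v\in L^2[0,T]$, and let $\Psi$ be a polynomial of degree at most 2 in Wiener integrals of $B^v$. Such Gaussian polynomials satisfy $\|\Psi\|_{L^{2r}(\mathbb Q^v)}\le C_r\|\Psi\|_{L^2(\mathbb Q^v)}$ [16, Theorem 5.10]. Since $E_{\mathbb Q}Z(v)^s=e^{s(s-1)\|v\|^2/2}$, Cauchy–Schwarz gives

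$$\|Z(v)\Psi\|_{L^r(\mathbb Q)}\le\big(E_{\mathbb Q}Z(v)^{2r-1}\big)^{\frac1{2r}}\|\Psi\|_{L^{2r}(\mathbb Q^v)}\le C_re^{(r-1)\|v\|^2}\|\Psi\|_{L^2(\mathbb Q^v)}.\tag{4.6}$$

One constant serves for all $r\in[1,2]$.

Put $D=\exp\big((r-1)\max(\|a\|,\|b\|)^2\big)$. For $r=1+\kappa\langle x\rangle^{-2}$, (4.2) gives $D\le e^{C\kappa(W^*)^2}$. We fix $\kappa$ so small that $E_WD^2\le C$. If $h$ is bounded, then $D$ is bounded for every fixed $r$.

For fixed $W$,

$$\frac{d^2}{d\tau^2}Z(b+\tau\delta)=Z(b+\tau\delta)\Big[\Big(\int\delta\cdot dB^{b+\tau\delta}\Big)^2-\|\delta\|^2\Big].$$

The bracket has norm $\sqrt2\|\delta\|^2$ in $L^2(\mathbb Q^{b+\tau\delta})$. Taylor's formula on $0\le\tau\le1$ and (4.6) therefore give

$$\Big\|FZ(a)-\bar FZ(b)\Big(1+\int\beta\cdot dB^b\Big)\Big\|_{L^r(\mathbb Q)}\le CD\big(|F-\bar F|+R\|\delta\|^2+R\|\delta-\beta\|\big).$$

By (4.4), (4.5) and Hölder's inequality, the right side has $E_W$-mean at most $C\Delta\langle x\rangle^{2-q}$. By Minkowski's inequality, it remains to bound

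$$U=E_W\Big[\bar FZ(b)\int\beta\cdot dB^b\Big].$$

*Step 3: integration by parts.* Conditioning on the data and on $\xi_1,\dots,\xi_n$ replaces $W_{t_k}-W_t$ by $\xi_k(t_k-t)/\Delta$. So

$$U=\sum_kE_W\big[\bar FZ(b)\,H_k\xi_k\cdot\zeta_k\big],\qquad \zeta_k=\int_{I_k}\frac{t_k-t}{\Delta}\,dB^b_t.$$

For fixed data, $H_k$ and $\zeta_k$ are functions of $\bar X_k$, so they do not involve $\xi_k$. The function $\bar FZ(b)$ is bounded with bounded gradient. The Gaussian identity $E[\xi_k\Theta]=\Delta E[\partial_k\Theta]$ now gives

$$U=\Delta\,E_W\Big[Z(b)\sum_kH_k\theta_k\cdot\zeta_k\Big],\qquad \theta_k=\partial_k\bar F+\bar F\int_0^{t_{k-1}}(\partial_kb_t)^{\top}dB^b_t.$$

Fix $W$ and work under $\mathbb Q^b$. Then $\theta_k$ is determined by $B^b$ up to $t_{k-1}$ and has $L^2$ norm at most $CR$. The vector $\zeta_k$ is centered, is independent of that past, and has covariance $\frac\Delta3I$. The $n$ summands are therefore orthogonal, and their sum has $L^2$ norm at most $CR$. By (4.6),

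$$\|U\|_{L^r(\mathbb Q)}\le C\Delta\,E_W[DR]\le C\Delta\langle x\rangle^{-q}.\qquad∎$$

### 4.5 Unified convergence

**Theorem 4.5.** *Let Assumptions 2.1 and 3.1 hold, and let $T>0$ be arbitrary. For all $L$, $M$ and $x$,*

$$E\big[|Y_n(x)-p_T(x)|^2\,\big|\,O\big]^{1/2}\le C_nL^{-\frac2{4+d}}+C_{n,L}M^{-\frac12}+\Gamma_n(x)\,\Delta.\tag{4.7}$$

*Here $C_n$ and $C_{n,L}$ are finite functions of the data that do not depend on $x$. The functions $\Gamma_n(x)$ of the data are bounded in probability, uniformly in $n$ and $x$. Almost surely, for almost every $x$,*

$$\lim_{\Delta\to0}\ \limsup_{L\to\infty}\ \limsup_{M\to\infty}\ E\big[|Y_n(x)-p_T(x)|^2\,\big|\,O\big]=0.\tag{4.8}$$

*If $h$ is bounded, then also, with deterministic constants and with $C$ independent of $n$,*

$$\sup_xE\big[|Y_n(x)-p_T(x)|^2\big]^{1/2}\le C_nL^{-\frac2{4+d}}+C_{n,L}M^{-\frac12}+C\Delta.\tag{4.9}$$

As in [6], the sampling constants depend on the parameters whose limits are taken later. The rate $\Delta$ covers both time rates stated there.

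**Proof.** We have $Y_0=\bar p_0$. Applying Lemmas 4.2, 4.3 and 4.1 in turn, $n$ times, shows that $Y_n-\bar p_n$ is small. This function is continuous. Letting $\phi\in\mathcal T$ concentrate at $x$ and using Fatou's lemma, we get $\|Y_n(x)-\bar p_n(x)\|_2\le[Y_n-\bar p_n]_2$. This proves (4.7) with

$$\Gamma_n(x)=\frac{|\bar p_n(x)-p_T(x)|}{\Delta}\le\frac1{\int u_n}\Big(\frac{|u_n(x)-u(x)|}\Delta+\frac{u(x)}{\int u}\cdot\frac{\int|u_n-u|}\Delta\Big).\tag{4.10}$$

Take $r=1+\kappa\langle x\rangle^{-2}$. Since $\sum n^{-r}\le C\langle x\rangle^2$, Lemma 4.4 gives

$$E_{\mathbb Q}\sup_n|u_n(x)-u(x)|\le\Big(\sum_nE_{\mathbb Q}|u_n(x)-u(x)|^r\Big)^{1/r}\le C\langle x\rangle^{4-q}.$$

The series converges, so $u_n(x)\to u(x)$ $\mathbb Q$-almost surely. The bound is integrable in $x$. By Fubini's theorem and dominated convergence, $\int u_n\to\int u>0$ $\mathbb Q$-almost surely. Thus $\bar p_n(x)\to p_T(x)$, and $\sup_n1/\int u_n<\infty$.

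In (4.10), the quantities $|u_n(x)-u(x)|/\Delta$, $u(x)$ and $\int|u_n-u|/\Delta$ are bounded in $L^1(\mathbb Q)$, uniformly in $n$ and $x$. Hence $\Gamma_n(x)$ is uniformly bounded in $\mathbb Q$-probability. The law of the data is absolutely continuous with respect to $\mathbb Q$, so both conclusions hold under that law. This proves (4.8) and the claim about $\Gamma_n$.

Now let $h$ be bounded. The same three quantities are then bounded in every $L^r(\mathbb Q)$, $r<\infty$. By (2.2), $\int u_n$ is an integral of $Z(b)$, with $\|b\|\le C$, against a positive measure independent of the data. Its mass is $E_{\mathbb Q}\int u_n$, which tends to 1. Jensen's inequality therefore bounds every negative moment of $\int u_n$ uniformly in $n$. The same argument applies to $\int u$.

Since the density $\int u$ of the data lies in $L^2(\mathbb Q)$, Hölder's inequality in (4.10) gives $\sup_{n,x}E\,\Gamma_n(x)^2<\infty$. Finally, $z_k\ge C^{-1}\inf\ell_k$, so $\Lambda\le C\exp(C\sup_t|O_t|)$ has all moments. Taking $L^2$ norms over the data in (4.7) gives (4.9). ∎

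Condition (1.1) was not used. In fact it cannot be maintained as the grid is refined.

**Proposition 4.6.** *Assume only that Assumption 2.1(i) holds and that $h$ is locally bounded. Then the probability that (1.1) holds tends to zero as $\Delta\to0$.*

**Proof.** Take $t=t_1$ and $x=0$. The ratio in (1.1) is $\int\ell_1d\nu_n/\int\ell_1d\nu_n'$, where $\nu_n$ is the law of a backward step from 0 and $\nu_n'$ is the law of a forward step from $p_0$. These laws are tight and do not depend on the data. Moreover,

$$E_{\mathbb Q}|\ell_1(y)-1|\le\min\big(2,\ (e^{\Delta|h(y)|^2}-1)^{1/2}\big),$$

which tends to zero locally uniformly in $y$. Both integrals therefore tend to 1 in $L^1(\mathbb Q)$. The law of the data is a mixture of the measures $\mathbb Q^{h(S)}\ll\mathbb Q$, so the ratio tends to 1 in probability. But (1.1) requires it to be below $\frac12$. ∎

Along any given sequence of grids with $\Delta\to0$, condition (1.1) thus almost surely fails infinitely often. For locally bounded $h$, replacing it by Assumption 2.1(ii)–(iii) loses no case covered by the theorem of [6].

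## 5. Conclusions

Under the training hypothesis of [6], the FBSDE filter converges on every finite horizon at the rates $L^{-2/(4+d)}$, $M^{-1/2}$ and $\Delta$, with no contraction condition. The proof consists of a finite induction in one norm and a comparison of two path expectations. Whether stochastic gradient descent meets the training hypothesis from a given initialization is a separate question, which we have not addressed.
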